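# Limit profiles of probability density for sums of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centered and normalized sums of $N$ independent, identically distributed terms are considered. The only assumption is that, as $N\to\infty$, their distributions converge on one bounded interval to a measure with at least two points of support. It is shown that the limit always has a density. Unless it is a Cauchy density, it equals $|z-s|^{\gamma-1}$ times an entire function of $|z-s|^{\gamma}$ on each side of some point $s$. If the terms have a finite mean, the limit is a piece of a stable law. In general it need not be. Up to a constant factor, all Weibull and Fréchet densities occur on compact subintervals of $(0,\infty)$, and the limits come arbitrarily close to any continuous nonnegative shape. A necessary and sufficient condition is found for the convergence to extend to the whole line, with a stable limit. It holds whenever the limit has mass greater than $1/2$.

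---

Let $\xi_1,\xi_2,\dots$ be independent, identically distributed real random variables, and let

$$S_N=\sum_{n=1}^N\xi_n,\qquad Z_N=\frac{S_N-a_N}{b_N},\qquad b_N>0. \tag{1}$$

If the distribution of $Z_N$ converges on the whole line to a nondegenerate law, that law is stable, i.e., Gaussian or Lévy [1]. In practice, however, one sees only that the densities $p_N(z)$ of $Z_N$ collapse onto one curve in a bounded range of $z$. Tribelsky [2] described this situation as a universal core together with a non-universal tail, which recedes to infinity as $N$ grows. There the law of the terms is given and the core is computed. Here we ask the converse question. If only the core is known to converge, which shapes can it have, and must the tail recede?

The closest earlier work is the theory of restricted convergence. Rossberg and Siegel [3] proved that if the distribution functions $F_N$ of $Z_N$ converge to the normal one on a half-line, they converge everywhere. Other limits on a half-line were studied in [4], and the subject is surveyed in [5]. Kwaśnicki [6] proved a related uniqueness theorem for random walks observed on a half-line. Vague limits of sums on the whole line were studied in [7]. We know of no published description of the limits that are possible on a bounded interval.

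Let $I$ be a bounded open interval. We call a measure $m$ on $I$ a *limit profile* if its support has at least two points and

$$\mathbb E\,\varphi(Z_N)\to\int\varphi\,dm\qquad\text{for every }\varphi\in C_c(I).$$

The limit is taken over *all* $N$, not along a subsequence. Nothing is assumed about $a_N$ and $b_N$.

A simple example shows that new limits appear. Let $y_1=1$ and $y_j=4^jy_{j-1}$. With probability $2^{-j}$, $j\ge1$, let $\xi$ be uniform on $[y_j,3y_j/2]$, and call it a term of level $j$. Write $N=t2^j$ with $1\le t<2$. The terms of level below $j$ contribute $o(y_j)$ to the sum. With probability $te^{-2t}+o(1)$ there is exactly one term of level $j$ and none of a higher level. Hence $S_N/y_j$ has density $2te^{-2t}+o(1)$ on compact parts of $(1,3/2)$. With $a_N=5y_j/4$ and $b_N=y_je^{2t}/(200t)$ we obtain $p_N(z)\to1/100$ on $(-1,1)$. No stable density is flat.

The general situation is described by three theorems.

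**Theorem 1.** *Every limit profile has a density $g$. Either $g$ is the restriction of a Cauchy density, or there are real numbers $s$ and $\gamma\ne0$ and entire functions $H_\pm$ such that*

$$g(z)=|z-s|^{\gamma-1}H_\pm\big(|z-s|^\gamma\big)\qquad\text{for } z\in I,\ \pm(z-s)>0. \tag{2}$$

*If $\mathbb E|\xi_1|<\infty$, then $g$ is the restriction of a stable density.*

For stable laws this form is classical [8]. If the index $\alpha$ is less than 1, Eq. (2) holds on the whole line with $\gamma=-\alpha$, and $H_\pm(0)\neq0$ unless $H_\pm\equiv0$. If $\alpha\ge1$, the density is Cauchy or entire, and entire functions satisfy Eq. (2) with $\gamma=1$.

**Theorem 2.** *Suppose that $Z_N$ has a limit profile $m$ on $I$. Then $Z_N$ converges in distribution to a stable law if and only if*

$$\limsup F_N(z_1)<\liminf F_N(z_2)\qquad\text{for some }z_1,z_2\in I. \tag{3}$$

*Condition (3) holds if $m(I)>1/2$. It also holds if $F_N(z)$ converges at one point of $I$.*

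**Theorem 3.** *Let $\gamma\ne0$, and let*

$$H(w)=e^{-w}\sum_{k\ge0}e_k\frac{w^k}{k!}\not\equiv0,\qquad 0\le e_k\le Cq^k,\quad 0<q<1.$$

*For every compact interval $J\subset(0,\infty)$ there are $c>0$, a probability density on $(0,\infty)$ for the terms, and constants $a_N,b_N$ such that $p_N(z)\to c\,z^{\gamma-1}H(z^\gamma)$ uniformly on $J$.*

We begin the proof of Theorem 1 by replacing $N$ with a continuous time. Put

$$h(r)=\mathbb E\min\{1,(\xi_1-\xi_2)^2/r^2\}.$$

This function is positive, continuous and nonincreasing, and $r^2h(r)$ is nondecreasing. Let $c_N$ be a median of $S_N$, and let $S_N'$ be an independent copy of $S_N$. Esseen's concentration inequality [9], symmetrization and Chebyshev's inequality give

$$\begin{gathered}\mathbb P(x\le S_N\le x+r)\le \frac{C}{\sqrt{Nh(r)}},\\ \tfrac12\mathbb P(|S_N-c_N|>r)\le\mathbb P(|S_N-S_N'|>r)\le Nh(r).\end{gathered} \tag{4}$$

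Choose $\delta>0$ and compact intervals $J_1,J_2\subset I$, more than $3\delta$ apart, such that $\mathbb P(Z_N\in J_i)>3\delta$ for large $N$. By Eq. (4),

$$0<C_1\le Nh(b_N)\le C_2 \tag{5}$$

for large $N$. In particular $b_N\to\infty$.

Fix a small $\epsilon>0$ and let $N\le n\le(1+\epsilon)N$. By Eqs. (4) and (5), $|S_n-S_N-c_{n-N}|\le\delta b_n$ with probability at least $1-\delta$. So the map $x\mapsto(x+c_{n-N}-a_n)/b_n$ sends $S_N$ into the closed $\delta$-neighborhood of $J_i$ with probability greater than $2\delta$. It therefore sends there a quantile $Q_N(j_i\delta)$ of $S_N$, for some integer $0<j_i<1/\delta$.

Give $n$ the label $(j_1,j_2)$. There are finitely many labels. For each label in use, let $r_N$ be one of the corresponding $b_n$. All $n$ with this label satisfy

$$b_n\asymp r_N,\qquad a_n=Q_N(j_1\delta)+c_{n-N}+O(r_N). \tag{6}$$

Pass to a subsequence of $N$ along which the set of labels in use is constant, and fix a label. Call a term big if $|\xi|>r_N$, and small otherwise. Let $\pi_N$ be the probability of a big term, and let $\theta_N$ be the conditional mean of a small one. Since $Nh(r_N)\le C_2$ and $r_N\to\infty$, we have $N\pi_N\le8C_2$ for large $N$, and the conditional variance of a small term is $O(r_N^2/N)$. For small $\epsilon$ it follows that $c_{n-N}=(n-N)\theta_N+O(r_N)$.

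Subtract $\theta_N$ from each term and divide by $r_N$. Along a further subsequence, $N\pi_N\to\kappa$, and the sum of $\lfloor tN\rfloor$ small terms converges in law to $\mu_t$. Here $\mu_t$ is a convolution semigroup, $\hat\mu_t=e^{-t\psi}$, with Gaussian variance $\sigma^2$ and a Lévy measure $\nu$ of bounded support. We may also assume that, for each $k$, the law of the sum of $k$ big terms, shifted by $(N\theta_N-Q_N(j_1\delta))/r_N$, converges vaguely to a subprobability measure $\rho_k$.

Condition on the number of big terms. For $n=\lfloor tN\rfloor$, the law of

$$\big(S_n-Q_N(j_1\delta)-(n-N)\theta_N\big)/r_N$$

then converges vaguely to

$$u_t=\mu_t*\sum_{k\ge0}e^{-\kappa t}\frac{(\kappa t)^k}{k!}\rho_k. \tag{7}$$

By construction, $u_0=\rho_0$ is zero or a unit atom. If both $\rho_0$ and $\rho_1$ have mass one, then $\rho_k=\rho_0*\rho^{*k}$ for a probability measure $\rho$. We carry out this construction for all labels along one subsequence.

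Say that $u_t$ *shows $m$ in the frame* $(A,B)$ if

$$\int\varphi\Big(\frac{x-A}{B}\Big)u_t(dx)=\int\varphi\,dm\qquad\text{for all }\varphi\in C_c^\infty(I). \tag{8}$$

For each $t\in[1,1+\epsilon]$, some label is given to $\lfloor tN\rfloor$ infinitely often. By Eq. (6), the corresponding $u_t$ shows $m$ in a frame from a fixed compact subset of $\mathbb R\times(0,\infty)$. Thus we have finitely many compact sets of triples $(t,A,B)$ satisfying Eq. (8), and their projections cover $[1,1+\epsilon]$.

Suppose first that the distributions $m'$ and $(zm)'$ are linearly independent. For two suitable test functions, the left-hand side of Eq. (8) is smooth and has an invertible Jacobian in $(A,B)$ at each of our triples. By the implicit function theorem, the triples are covered by finitely many compact pieces, each lying on the graph of a smooth function of $t$. The projection of some piece contains an open interval $T$. Hence one family $u_t$ shows $m$ in *smooth* frames $(A_t,B_t)$ for all $t\in T$.

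If $m'$ and $(zm)'$ are dependent, then $m$ has a constant density, or a density $c/|z-s|$ with $s\notin\bar I$. A constant satisfies Eq. (2), so we set it aside. The second measure is invariant under dilations about $s$. After shrinking $I$, we can therefore make $B$ constant on each sufficiently small piece and solve for $A$ with one test function. We again obtain smooth frames, now with constant $B_t$.

Differentiating Eq. (8) gives the transport equation

$$\partial_tu+\partial_x(vu)=0\quad\text{on }A_t+B_tI,\qquad t\in T, \tag{9}$$

where

$$v(t,x)=v_0(t)+v_1(t)x=A_t'+B_t'(x-A_t)/B_t .$$

We shall continue this equation in $x$ or in $t$, according to the size of the small jumps.

Consider first the case of *unbounded variation*, where $\sigma>0$ or $\int_{|y|\le1}|y|\,\nu(dy)=\infty$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $\mu$ be an infinitely divisible law of unbounded variation. Let $f(x)=f_0(x)+xf_1(x)$, where $\hat f_0/\hat\mu$ and $\hat f_1/\hat\mu$ belong to $L^2$. If $f$ vanishes on an interval, then $f=0$.*

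The left-hand side of Eq. (9), convolved with a test function of small support, has this form with $\mu=\mu_t$. So Eq. (9) holds on the whole line. Consequently the measures $u_t$, $t\in T$, are affine images of one another.

In particular their mass is a positive constant. The mass is an entire function of $t$, so $\rho_0$ has mass one, and so does $\rho_1$ if $\kappa>0$. Thus $u_t$ is a convolution semigroup, up to a fixed shift. The numbers $c>0$ for which $u_c$ and $u_1$ are of the same type form a multiplicative group. This group contains an interval, so it is all of $(0,\infty)$. Hence $u_t$ is stable, with index $\alpha\ge1$, and $m$ is a piece of a stable law.

Next consider the case of *bounded variation*. We absorb the drift into $A_t$, so that

$$\psi(\omega)=\int(1-e^{i\omega y})\,\nu(dy)=o(|\omega|),\qquad|\omega|\to\infty.$$

For $\zeta=x+iy$ and $\lambda\ge1$ put

$$U_\lambda(t,\zeta)=\int e^{-\lambda(\zeta-x')^2/2}\,u_t(dx')=\frac1{\sqrt{2\pi\lambda}}\int\hat u_t(\omega)\,e^{-\omega^2/2\lambda-i\omega\zeta}\,d\omega .$$

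By Eq. (7), $\hat u_t(\omega)$ is entire in $t$ and is bounded by $\exp[|t|(|\psi(\omega)|+2\kappa)]$. Therefore $U_\lambda$ is entire in $(t,\zeta)$, and

$$|U_\lambda|\le e^{\lambda y^2/2}\quad(t\ge0),\qquad |U_\lambda|\le e^{\lambda y^2/2+o(\lambda)}\quad(|t|\le R,\ |y|\le2) \tag{10}$$

for every $R$.

**Lemma 2.** *Let $f_\lambda(t)$ be entire functions. Suppose that $|f_\lambda|\le e^{K\lambda+o(\lambda)}$ on every disc, with the same $K$, and that $|f_\lambda|\le e^{K'\lambda+o(\lambda)}$ on a real segment. Then the second bound holds on every disc. It is uniform in any further parameters in which the hypotheses are uniform.*

*Proof.* Apply the two-constants theorem [10] in the disc $|t|<R$ with the segment removed. As $R\to\infty$, the harmonic measure of the outer circle tends to zero locally uniformly. ∎

The lemma yields a *persistence principle*. Let $d,a,b$ be entire functions, and suppose that

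$$d(t)\,\partial_tu+\partial_x\big[(a(t)+b(t)x)u\big]=0$$

on a fixed open interval $W$, for $t$ in some interval. Then this relation holds on $W$ for all $t\ge0$.

Indeed, convolve the left-hand side with the Gaussian kernel of variance $1/\lambda$, and take $x$ in a compact part of $W$. By Eq. (10) and Cauchy's estimates, the result is at most $e^{o(\lambda)}$ on every disc in the $t$-plane. It is exponentially small on a segment. By Lemma 2 it tends to zero for every $t$.

In particular, $A_t$ and $B_t$ cannot both be constant on a subinterval of $T$. Otherwise $u_t$ would equal $u_0$ on the window $A_t+B_tI$, and $m$ would have at most one point of support.

The next lemma is the main analytic step. Its proof is also in the Appendix.

**Lemma 3.** *In the case of bounded variation, let Eq. (9) hold near $(t_0,x_0)$, with $t_0>0$ and $v(t_0,x_0)\ne0$. Then there are a disc $D$ centered at $x_0$ and a holomorphic function $u(t,x)$ on $\mathbb C\times D$ which, for each $t\ge0$, is the density of $u_t$ on $D\cap\mathbb R$.*

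Since $u_0$ is zero or an atom, this function satisfies $u(0,x)\equiv0$. The following Hartogs-type argument shows that its singularities cannot move with $t$.

**Lemma 4.** *Let $A_t,B_t$ be holomorphic near a real $t_0$, with $B_{t_0}>0$. Let $u$ be holomorphic on $\mathbb C\times D$, where $D$ is a disc centered at $x_0=A_{t_0}+B_{t_0}z_0$. Suppose that $g(z)=B_tu(t,A_t+B_tz)$ near $(t_0,z_0)$, and let $\varrho$ be the radius of convergence of $g$ at $z_0$. Then $u$ extends holomorphically to $\mathbb C\times\{|x-x_0|<B_{t_0}\varrho\}$. If $\varrho<\infty$, then $A_t+B_tz^*$ is constant for some $z^*\in\mathbb C$.*

*Proof.* Write $u=\sum_k f_k(t)(x-x_0)^k$. For a fixed $r>0$ we have $f_k=O(r^{-k})$ on every disc. For any $r'<B_{t_0}\varrho$ we have $f_k=O(r'^{-k})$ on a segment about $t_0$. Lemma 2, with $\lambda=k$, gives the extension.

If $\varrho<\infty$, let $z^*$ be a singular point of $g$ on the circle of convergence. If $t\mapsto A_t+B_tz^*$ is not constant, it is an open map. Then $|A_t+B_tz^*-x_0|<B_{t_0}\varrho$ for some complex $t$ near $t_0$. For this $t$, the function $B_tu(t,A_t+B_tz)$ continues $g$ through $z^*$, a contradiction. ∎

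There are now two possibilities.

(i) *There is no real $s$ for which $A_t+B_ts$ is constant on a subinterval of $T$.* For every $z_0\in I$ we then have $A_t'+B_t'z_0\ne0$ at some $t=t_0$. By Lemma 3, $m$ has a density $g$ that is analytic on all of $I$.

Evaluate Eq. (9) at two suitable points of $D$ and use the independence of $g'$ and $(zg)'$. Cramer's rule shows that, near $t_0$, the coefficients $v_0,v_1$ coincide with meromorphic functions on $\mathbb C$. In the exceptional case with constant $B_t$, we have $v_1=0$ and $v_0=-\partial_tu/\partial_xu$, with the same conclusion.

So $A_t,B_t$ are holomorphic near $t_0$, and Lemma 4 applies. A real $z^*$ is excluded by assumption. A nonreal one would make both $A_t$ and $B_t$ constant. Hence $g$ is entire.

(ii) *After shrinking $T$, $A_t+B_ts=x_s$ is constant for some real $s$.* Put $\ell(t)=\ln B_t$, and choose $t_0$ with $\ell'(t_0)\ne0$. By Lemma 3, $m$ has an analytic density $g$ on $I\setminus\{s\}$. On either side of $s$ that meets $I$, put

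$$f(\zeta)=e^\zeta g(s\pm e^\zeta),\qquad \tilde u(t,\zeta)=e^\zeta u(t,x_s\pm e^\zeta).$$

The function $\tilde u$ is holomorphic on $\mathbb C$ times a disc, and

$$\tilde u(t,\zeta)=f(\zeta-\ell(t))\quad\text{near }t_0,\qquad\tilde u(0,\zeta)=0. \tag{11}$$

If $f$ is constant, it is zero. This cannot happen on all of $I\setminus\{s\}$.

If $f$ is not constant, then $v_1=\ell'=-\partial_t\tilde u/\partial_\zeta\tilde u$ extends to a meromorphic function on $\mathbb C$, real on the real axis. So does $v_0=-x_sv_1$. Lemma 4, applied with the frames $(\ell(t),1)$, shows that $f$ and $\tilde u$ are entire. Hence Eq. (11) remains valid when $\ell$ is continued to a punctured neighborhood of $t=0$.

If $\ell'$ were regular at $0$, Eq. (11) would give $f\equiv0$. Suppose it had a pole of order $k+1\ge2$. Then $\ell(t)\sim ct^{-k}$ for $|\arg t|<3\pi$. By Rouché's theorem, $\ell$ would take every sufficiently large value, at points $t$ tending to $0$. Thus $f$ would tend to zero at infinity, and again $f\equiv0$.

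So the pole is simple. Write its residue as $-1/\gamma$. The number $\gamma$ is real and is the same on both sides of $s$. We have $\ell=-\gamma^{-1}\ln w(t)$, where $w$ is holomorphic with a simple zero at $0$. By Eq. (11), $f(\gamma^{-1}\ln w)$ is single-valued near $w=0$ and tends to zero there. Hence $f$ has period $2\pi i/\gamma$, and $f(\zeta)=e^{\gamma\zeta}H_\pm(e^{\gamma\zeta})$ with $H_\pm$ entire. This is Eq. (2).

There is no atom at $s$. If $\nu$ is infinite, $\mu_t$ has no atoms [11]. If $\nu$ is finite, $u_t(\{x_s\})$ is entire in $t$. For $s\in I$ it is constant on $T$, so it equals $u_0(\{x_s\})$, which is 0 or 1. The value 1 is excluded by the second point of support.

The density $c/|z-s|$ would fall under the case of unbounded variation or under (i), and it contradicts the conclusion of each. So *it is never a limit profile*. The first assertion of Theorem 1 is proved.

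Now let $\mathbb E|\xi_1|<\infty$. Then $rh(r)\to0$, so there are $R_i\to\infty$ with $rh(r)\ge R_ih(R_i)$ for $1\le r\le R_i$. Start the construction from the subsequence $N=\lfloor C_1/(4h(R_i))\rfloor$. By Eq. (5), $r_N<R_i$. For every label and every $\omega\ge1$ we get

$$\frac{C_1\omega}{4}\le\liminf Nh(r_N/\omega)\le2\kappa+4\sigma^2\omega^2+4\int\min(1,\omega^2y^2)\,\nu(dy).$$

In the case of bounded variation the right-hand side is $o(\omega)$. So the variation is unbounded. Lemma 1, applied to a mollification of $\partial_xu_t$, excludes a constant density, and every other profile was shown to be a piece of a stable law. This completes the proof of Theorem 1. ∎

We turn to Theorem 2. Since $m$ has no atoms, $F_N(z_2)-F_N(z_1)\to m((z_1,z_2))$ for $z_1<z_2$ in $I$. This gives the necessity of condition (3), and also its two stated sufficient conditions. To prove that (3) is sufficient we need one more lemma, proved in the Appendix.

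**Lemma 5.** *For $i=1,2$, let $\mathbb Ee^{-sY_i}=\exp(-k_is^{\alpha_i})$, with $k_i>0$ and $0<\alpha_i<1$. Let $R_i$ be independent of $Y_i$ and bounded below. If the laws of $Y_1-R_1$ and $Y_2-R_2$ agree on a right half-line, they are equal.*

Assume (3). Choose $p$ and a new $\delta>0$ such that $F_N(z_1)<p-2\delta$ and $F_N(z_2)>p+2\delta$ for large $N$. The quantiles of $Z_N$ of orders $p\pm\delta$ lie in $[z_1,z_2]$. Since $m$ has no atoms, their distance is at least some $\eta>0$.

Let $N\le n\le(1+\epsilon)N$, with $\epsilon$ small. By Eqs. (4) and (5), the corresponding quantiles of $S_n$ lie in $a_N+c_{n-N}+b_N[z_1-1,z_2+1]$. Hence $\eta b_n\le(z_2-z_1+2)b_N$. Iteration gives $b_{kN}\le K_kb_N$ for each $k$ and all large $N$, so $Nh(K_kb_N)\le C_2/k$. Since $\mathbb P(Z_N\in I)$ is bounded below, Eq. (4) now shows that $Z_N$ is tight.

Let $\mathcal L$ be the compact set of its limit laws. Each is infinitely divisible and equals $m$ on $I$. Take one of them, and let $X_t$ be the corresponding Lévy process. Its laws $u_t$ have the form (7), with $u_0=\delta_0$. From now on $\nu$ denotes its full Lévy measure. The convergence of types theorem, applied to $S_{\lfloor tN\rfloor}$, shows that each $u_t$, $t>0$, is of the same type as a member of $\mathcal L$. We claim that $X$ is stable.

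No atom of $u_t$, $t>0$, exceeds $1-m(I)$, so $X$ is not a compound Poisson process with drift. Therefore $u_t$ has no atoms, and its support is a line or a half-line [11]. Its quantiles $Q_t(\cdot)$ are continuous in $t$. Put

$$V_t=\big(Q_t(p-\delta),Q_t(p+\delta)\big),\qquad V=\bigcup_{t>0}V_t .$$

The set $V$ is an interval. It is unbounded, because $u_t(V_t)=2\delta$ while the concentration function of $u_t$ tends to zero as $t\to\infty$. The interval $V_t$ lies in the window of every frame that carries $u_t$ into $\mathcal L$.

The density $g$ is not constant. In the case of unbounded variation this follows from Lemma 1. In the other case, the persistence principle would give $\partial_xu_t=0$ on $V$, which is impossible.

The triples $(t,A,B)$ that carry $u_t$ into $\mathcal L$ form a compact set over each compact interval of positive times. So, as before, every time interval contains a subinterval with smooth frames of this kind. If the variation is unbounded, we have already seen that $X$ is then stable.

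Suppose that the variation is bounded, and remove the drift. By (i), (ii) and the persistence principle, a dense set of times $t$ has the following property. There are meromorphic $v_0,v_1$ for which the transport equation holds on $A_t+B_tI$ at all positive times other than their poles. Call these $t$ regular. The intervals $V_t$ with regular $t$ cover $V$.

These equations all coincide. To see this, suppose that

$$\partial_x[(a+bx)u_\tau]=0\ \text{ on a subinterval of }V_\tau,\qquad(a,b)\ne(0,0). \tag{12}$$

The corresponding restriction of $m$ is itself a limit profile, so its density is not $c/|z-s|$. Hence $b=0$, and $g$ is a positive constant on some interval $J$. Subtracting the equations on two overlapping intervals $V_t$, we conclude that $v_1$ is the same function for all regular $t$.

Now suppose that such a $J$ exists, and let $t$ be regular. By persistence, $u_\tau$ has constant density on $A_t+B_tJ$ for all $\tau\ge0$. Its mass $M(\tau)$ there satisfies

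$$M'=-v_1M,\qquad M(t)=m(J),\qquad M(0+)=0.$$

Choose $\tau_1$ so that $v_1$ has no poles in $(0,\tau_1]$. One regular $t<\tau_1$ shows that $\int_\tau^{\tau_1}v_1\to-\infty$ as $\tau\to0$. But then $M(\tau_1)=m(J)\exp(-\int_t^{\tau_1}v_1)$ exceeds 1 for small regular $t$. So Eq. (12) is impossible.

Thus one transport equation holds on all of $V$. Its coefficients have no poles at positive times, since a pole would also give Eq. (12).

By reflection, assume that $V$ is unbounded above. Let $\Phi_t$ be the affine flow of $v$, with $\Phi_1$ the identity. The mass to the right of a trajectory is conserved while the trajectory stays in $V$. Hence $Q_t(p)$ is a trajectory, and

$$G_t(z):=\mathbb P(X_t\le\Phi_tz)=G_1(z)\qquad\text{for }z\ge Q_1(p),\ t>0. \tag{13}$$

The laws $G_t$ are tight, since they are affine images of members of $\mathcal L$ with prescribed quantiles of orders $p$ and $p+\delta$.

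There are positive jumps, because $V$ is unbounded above. In fact $\nu(0,\infty)=\infty$. Otherwise a limit of $G_t$ as $t\to0$ would have no positive jumps. The logarithm of its moment generating function would be $O(s^2)$ as $s\to+\infty$. By Eq. (13) the same would hold for $G_1$, whereas positive jumps make this logarithm grow at least exponentially.

At continuity points $x>0$, Eq. (13) gives

$$\lim_n G_1(\Phi_{1/n}^{-1}x)^n=\lim_n\mathbb P(X_{1/n}\le x)^n=e^{-\nu(x,\infty)} .$$

For $x\le0$ the first limit is zero by monotonicity. By the Fisher–Tippett–Gnedenko theorem [12], a nondegenerate limit law of normalized maxima with left endpoint 0 is a Fréchet law. So $\nu(x,\infty)=cx^{-\alpha}$, and $\alpha<1$ because the variation is bounded.

Separating the positive and negative jumps, we see that each $G_t$ has the form required in Lemma 5. Hence $G_t=G_1$ for all $t$, and $X$ is stable.

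It remains to show that $\mathcal L$ has only one member. Two members are stable laws whose densities agree and are positive on an interval. If both indices are at least 1, the densities are analytic on $\mathbb R$ and coincide. If one index is less than 1, the analytic continuation of that density has exactly one finite branch point $s$, by Eq. (2). The other density must have the same branch point, so its index is also less than 1. The two agree on a half-line starting at $s$, where they are nonzero. Lemma 5, after a reflection if necessary, shows that they coincide. Theorem 2 is proved. ∎

The consequences for a sum with a limit profile are the following.

- The profile is analytic except at one point at most. Lattice and singular profiles do not occur.
- If the terms have a finite mean, the profile is a piece of a Gaussian or Lévy law.
- If the profile carries more than half of the probability, the whole distribution converges and the tail recedes.
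- If the profile is not a piece of a stable law, the probability to the left of the window oscillates, with a range of at least $m(I)$.

We now construct the examples of Theorem 3. As in the first example, a single large term will produce the profile. In addition, that term will bring the sum into the window only if certain other terms occur a prescribed number of times. This lets the shape depend on $N$ in a controlled way.

Choose a compact interval $J'\subset(0,\infty)$ whose interior contains $t^{-1/\gamma}J$ for $1\le t\le2$. Let $\kappa=\max_{J'}x^\gamma$. Multiplication of power series gives

$$e^{\kappa t}H(tx^\gamma)=\sum_{k\ge0}\tilde e_k(x)\frac{t^k}{k!},\qquad0\le\tilde e_k(x)\le C\kappa_0^k\quad(x\in J'),$$

where $\kappa_0=\kappa-(1-q)\min_{J'}x^\gamma<\kappa$. Fix $\kappa_1\in(\kappa_0,\kappa)$. Choose an integer $L$ and $\theta>0$ with

$$\theta\sum_{l=0}^L2^{-l}=\kappa_1,\qquad2\theta<\kappa .$$

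For multi-indices $\mathbf k=(k_0,\dots,k_L)$ of nonnegative integers write $|\mathbf k|=\sum k_l$, and put

$$f_k(x)=c\,x^{\gamma-1}\tilde e_k(x)\,\kappa_1^{-k}\,\mathbf 1_{J'}(x),\qquad\eta=\sum_{\mathbf k}\int f_{|\mathbf k|}(x)\,dx .$$

The sum is finite, positive and proportional to $c$. Choose $c$ so that $2\theta+2^{L+1}\eta=\kappa$.

Take scales $1\le r_i<d_i<D_i<r_{i+1}$, with each of the three consecutive ratios at least $8^i$. For all $i\ge i_0$, where $i_0$ is large, let a term be

- a *tick* of level $i$, equal to $d_i$, with probability $\theta2^{-i}$;
- a *marker* of level $i$, equal to $D_{i+L}-\sum_lk_ld_{i+l}+r_ix$, with probability $2^{-i}f_{|\mathbf k|}(x)\,dx$, for each $\mathbf k$ with $|\mathbf k|\le i$.

With the remaining probability the term is zero. Finally, add to it an independent variable uniform on $(0,1)$. The resulting $\xi$ is positive and has a density.

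Let $N=t2^j$, with $1\le t<2$ and $j$ large. Call a term minor if it is a zero, a tick of level below $j$, or a marker of level below $j-L$. The minor terms and all the uniform variables contribute $o(r_j)$, uniformly over all outcomes. The probability that a term is not minor is $2^{-j}(\kappa+o(1))$.

Suppose that $S_N-D_{j+L}\in r_jJ'$. Comparison of sizes shows that there is exactly one marker of level $j$, no marker of a higher level, and no tick of level above $j+L$. Up to $O(r_j)$, the difference $S_N-D_{j+L}$ is then an integer combination of

$$d_j,\ D_j,\ d_{j+1},\ \dots,\ D_{j+L-1},\ d_{j+L},$$

with coefficients $O(j2^j)$. By the growth of the scales, all these coefficients vanish. So all other markers are minor, and there are exactly $k_l$ ticks of level $j+l$, where $\mathbf k$ belongs to the marker of level $j$. Conversely, each such configuration gives $S_N=D_{j+L}+r_jx+o(r_j)$.

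Sum the multinomial probabilities of these configurations. By dominated convergence, the density of $(S_N-D_{j+L})/r_j$ is, up to $o(1)$,

$$te^{-\kappa t}\sum_{\mathbf k}f_{|\mathbf k|}(x)\prod_{l=0}^L\frac{(t\theta2^{-l})^{k_l}}{k_l!}=te^{-\kappa t}\sum_kf_k(x)\frac{(\kappa_1t)^k}{k!}=c\,t\,x^{\gamma-1}H(tx^\gamma).$$

The error is uniform in $t$, and in $x$ on compact parts of the interior of $J'$. Taking $a_N=D_{j+L}$ and $b_N=r_jt^{-1/\gamma}$ removes the dependence on $t$ and proves Theorem 3. ∎

The choice $H(w)=e^{-w}$ gives all Weibull densities ($\gamma>0$) and all Fréchet densities ($\gamma<0$), up to the factor $c$. Thus every exponent $\gamma$ allowed by Theorem 1 occurs.

For a second example, let $\varphi\ge0$ be continuous, with compact support in $(0,\infty)$. Take $\gamma=1$ and $e_k=\varphi(k/n)$. Then $H(nz)\to\varphi(z)$ uniformly on compact sets as $n\to\infty$, which is the Szász approximation [13]. Shifts and dilations can be absorbed into $a_N$ and $b_N$. Hence every continuous nonnegative function on a compact interval is a uniform limit of constant multiples of limit profiles. In particular, a core can have the Gaussian shape to any prescribed accuracy, although the terms constructed above have no moment of any positive order.

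To summarize, convergence of a core fixes its analytic form, but does not by itself make the core stable or make the tail recede. The tail recedes exactly when condition (3) holds. Theorems 1 and 3 do not determine precisely which entire functions occur in Eq. (2). We also do not know whether the constant $1/2$ can be lowered, or whether a moment of order less than 1 already forces a stable profile.

## Appendix

*Proof of Lemma 1.* The argument is in the spirit of the gap theorems of Levinson and Beurling [14]. If $\sigma>0$, then $f$ is entire and there is nothing to prove. Otherwise assume, after a shift, that $f=0$ on $(-3\epsilon,3\epsilon)$.

Let $\nu_0$ be the image of the Lévy measure under $y\mapsto|y|$. Since the variation is unbounded, for every $K\ge1$ there is a finite measure $\nu_K\le\nu_0/[K(K+1)]$ on $(0,K^{-2})$ with $\int y\,d\nu_K=\epsilon$. Let $y_j$ be the points of a Poisson process of intensity $\nu_K$. Let $P$ be the convolution of the signed measures $(1+K)\delta_0-K\delta_{y_j}$. Then

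$$|\hat P(\omega)|^2=\prod_j\big[1+2K(K+1)(1-\cos\omega y_j)\big],\qquad\mathbb E|\hat P|^2\le|\hat\mu|^{-2}.$$

The sum $\sum y_j$ has mean $\epsilon$ and variance at most $\epsilon K^{-2}$. By the inequalities of Chebyshev and Markov, for large $K$ there is a realization with

$$\epsilon/2\le\sum y_j\le2\epsilon,\qquad\|\hat P\hat f_0\|_2+\|\hat P\hat f_1\|_2\le C,$$

where $C$ does not depend on $K$.

Each factor of $\hat P$ has modulus at least 1, so $|\hat P'|\le2\epsilon K|\hat P|$. From

$$P*f=P*f_0+x(P*f_1)-(xP)*f_1$$

we get $\|(P*f)/(1+|x|)\|_2\le C'K$.

The measure $P$ is supported in $[0,2\epsilon]$. Because of the gap, $P*(f\mathbf 1_{x>0})=(P*f)\mathbf 1_{x>0}$. Taking Laplace transforms at a fixed $s>0$ gives

$$\Big|\int_0^\infty e^{-sx}f(x)\,dx\Big|\,\prod_j\big[1+K(1-e^{-sy_j})\big]\le C_sK .$$

For large $K$ the product exceeds $e^{Ks\epsilon/4}$. Hence the integral vanishes for every $s>0$, and $f=0$ on $(0,\infty)$. The negative half-line is treated by reflection. ∎

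*Proof of Lemma 3.* Detecting analyticity by the exponential decay of $U_\lambda$, and proving that decay with weights, are standard ideas from the theory of the Fourier–Bros–Iagolnitzer transform [15]. We give a direct argument, since $v$ is not yet known to be analytic in $t$.

Choose $0<r<\min(1,t_0)/2$ so that, for $|t-t_0|\le r$ and $|x-x_0|\le3r$, Eq. (9) holds and $|v|$ is bounded below. The left-hand side of Eq. (9), applied to any test function $\varphi$, is bounded by $C\sup(1+|x|)(|\varphi|+|\varphi'|)$. Apply it to the Gaussian kernel, and write $U=U_\lambda$. For real $|t-t_0|\le r$, $|x-x_0|\le r$ and $|y|\le2$ we obtain

$$\partial_tU+v(t,\zeta)\,\partial_\zeta U+v_1U+\lambda^{-1}v_1\partial_\zeta^2U=O\big(\lambda e^{\lambda(y^2-r^2)/2}\big). \tag{A1}$$

Let $\chi(t,\zeta)$ be smooth, with values in $[0,1]$, and equal to 1 near the two points $(t_0,x_0\pm i)$. Let it be supported where $|t-t_0|<r$ and $\zeta$ is within $r$ of $x_0\pm i$. We claim that, for small $0<\delta<r^2/2$ and all large $\lambda$,

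$$|U|\exp(-\lambda y^2/2+\delta\lambda\chi)\le1\qquad(t\ge0,\ \zeta\in\mathbb C). \tag{A2}$$

By Eq. (10) this is true where $\chi=0$. If it fails, the left-hand side has a maximum greater than 1 at a point $(t,\zeta)$ where $\chi>0$. At this point $|U|\ge e^{\lambda(y^2/2-\delta)}$. The constants $c,C$ below do not depend on $\delta$ or $\lambda$.

The first-order condition in $\zeta$ gives $\partial_\zeta U/U=\lambda(-iy+O(\delta))$. The Hessian of $\ln|U|$ in $(x,y)$ has trace zero and is bounded above by $C\lambda$. Therefore $\partial_\zeta^2U/U=(\partial_\zeta U/U)^2+O(\lambda)$. Substitution in Eq. (A1) gives

$$\partial_tU/U=\lambda\big(iy\,v(t,x)+O(\delta)\big)+O(1).$$

Hence $|\partial_tU/U|\ge c\lambda$.

On the other hand, put $f(\tau)=U(t+\tau,\zeta)/U(t,\zeta)$. For real $|\tau|\le r$, maximality gives $|f(\tau)|\le\exp[\delta\lambda(a\tau+C\tau^2)]$, where $a=-\partial_t\chi(t,\zeta)$. For complex $|\tau|\le r$, Eq. (10) gives $|f(\tau)|\le e^{2\delta\lambda}$. So the function

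$$f(\tau)\exp[-\delta\lambda(a\tau+C\tau^2)]$$

is bounded by 1 on the real diameter and by $e^{C\delta\lambda}$ on the disc.

By the two-constants theorem in each half-disc, this function is bounded by $e^{C\delta\lambda|\operatorname{Im}\tau|}$ for $|\tau|\le r/2$. Cauchy's estimate on the circle of radius $1/(\delta\lambda)$ gives $|\partial_tU/U|=|f'(0)|\le C\delta\lambda$. For small $\delta$ this is a contradiction, and Eq. (A2) follows.

Thus $|U_\lambda|\le e^{\lambda(1-\delta)/2}$ for real $t$ near $t_0$ and $\zeta$ in small discs about $x_0\pm i$. By Lemma 2 and Eq. (10), $e^{-\lambda/2}U_\lambda$ is exponentially small on these discs, locally uniformly for *all* complex $t$. The same holds for its $\zeta$-derivative on smaller discs.

Finally, put

$$k_\lambda(x)=\frac{\sin\lambda x}{\pi x}\,e^{-\lambda x^2/2}.$$

Then $\hat k_\lambda\to1$ boundedly, so $k_\lambda*u_t\to u_t$ as distributions for $t\ge0$. Moreover,

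$$\partial_\lambda k_\lambda=\pi^{-1}\big(\cos\lambda x-\tfrac x2\sin\lambda x\big)e^{-\lambda x^2/2}.$$

Hence $\partial_\lambda k_\lambda*u_t(x)$ is a fixed linear combination of the four functions $e^{-\lambda/2}U_\lambda(t,x\pm i)$ and $\lambda^{-1}e^{-\lambda/2}\partial_\zeta U_\lambda(t,x\pm i)$. The function $k_1*u_t(x)$ is entire in $(t,x)$, because $\hat k_1$ has Gaussian decay. Therefore

$$u(t,x)=k_1*u_t(x)+\int_1^\infty\partial_\lambda k_\lambda*u_t(x)\,d\lambda$$

converges locally uniformly on $\mathbb C\times D$ for a small disc $D$, and is the required function. ∎

*Proof of Lemma 5.* We have $\mathbb P(Y_i>z)\sim k_iz^{-\alpha_i}/\Gamma(1-\alpha_i)$. By dominated convergence the same asymptotics hold for $Y_i-R_i$. Hence $\alpha_1=\alpha_2=\alpha$ and $k_1=k_2=k$.

By Pollard's formula [16], the density of $Y_i$ at $y>0$ is $\int_0^\infty e^{-sy}K(s)\,ds$, where

$$K(s)=\pi^{-1}e^{-ks^\alpha\cos\pi\alpha}\sin(ks^\alpha\sin\pi\alpha).$$

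For large $z$ the density of $Y_i-R_i$ is therefore $\int_0^\infty e^{-sz}K(s)\,\mathbb Ee^{-sR_i}\,ds$. The zeros of $K$ are isolated. Uniqueness of the Laplace transform gives $\mathbb Ee^{-sR_1}=\mathbb Ee^{-sR_2}$ for $s>0$, so $R_1$ and $R_2$ have the same law. ∎

## References

[1] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables* (Addison-Wesley, 1954).

[2] M. I. Tribelsky, *Tails of probability density for sums of random independent variables*, arXiv:math/0106037.

[3] H.-J. Rossberg and G. Siegel, *Continuation of convergence in the central limit theorem*, Theory Probab. Appl. **20**, 866 (1976).

[4] H.-J. Rossberg, *Limit theorems for identically distributed summands assuming the convergence of the distribution functions on a half axis*, Theory Probab. Appl. **24**, 693 (1980).

[5] H.-J. Rossberg, *Limit theorems involving restricted convergence*, Theory Probab. Appl. **39**, 298 (1994).

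[6] M. Kwaśnicki, *Random walks are determined by their trace on the positive half-line*, Ann. H. Lebesgue **3**, 1389 (2020).

[7] N. C. Jain and S. Orey, *Vague convergence of sums of independent random variables*, Israel J. Math. **33**, 317 (1979).

[8] E. Lukacs, *Characteristic Functions*, 2nd ed. (Griffin, 1970), Sec. 5.8; V. M. Zolotarev, *One-dimensional Stable Distributions* (AMS, 1986), Sec. 2.4.

[9] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chap. III.

[10] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Sec. 4.3.

[11] K. Sato, *Lévy Processes and Infinitely Divisible Distributions* (Cambridge University Press, 1999), Theorems 24.10 and 27.4.

[12] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction* (Springer, 2006), Theorem 1.1.3.

[13] O. Szász, J. Res. Nat. Bur. Standards **45**, 239 (1950).

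[14] P. Koosis, *The Logarithmic Integral I* (Cambridge University Press, 1988), Chap. VII.

[15] J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque **95** (1982); A. Martinez, *An Introduction to Semiclassical and Microlocal Analysis* (Springer, 2002).

[16] H. Pollard, Bull. Amer. Math. Soc. **52**, 908 (1946).
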